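# Matching Dimension-Free Regret Bounds for Single-Loop Distributed Online Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the regret that single-loop methods must incur in distributed online bilevel optimization with a smooth convex outer objective, smooth strongly convex inner problems, and time-varying inequality constraints. Single-loop means that each agent makes a fixed number of gradient and Hessian-vector queries per round, to the current functions only. The existing bound, due to Li et al., contains the term $H_T+E_T$, where $H_T$ is the inner-level path variation and $E_T$ is the gradient path variation. We first show that changing one time index in the Euclidean version of their algorithm reduces this term to $H_T+\sqrt{H_TE_T}$. The queries, communication, and constraint violation rates are unchanged. Furthermore, we prove a matching lower bound for all single-loop algorithms, including randomized ones. For a fixed network, unrestricted dimensions, and budgets $P,H,E\in[1,T]$ on the outer-level, inner-level, and gradient variations, the minimax dynamic network regret is $\Theta(\sqrt{TP}+H+\sqrt{HE})$. If the inner solution maps are smooth of order $k\ge2$, the last term becomes $H^{1-1/k}E^{1/k}$, and the same algorithm remains optimal. Finally, we give a scalar example with $H_T=0$ on which the original algorithm converges to the worst decision.

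## I. Introduction

In bilevel optimization, a decision is evaluated through the solution of a second optimization problem. Computing the resulting hypergradient requires both this inner solution and a Hessian-inverse-vector product (HvP). Single-loop methods keep a running estimate of each and refresh it once per iteration, which suits applications where data arrive in a stream.

The authors of [2] introduce online bilevel optimization and bound its regret by the path lengths of the outer and inner minimizers. The nonconvex case is developed in [3]–[6]. In particular, the single-loop methods of [5] and [6] pay additively for the drift of the inner solution and for the drift of the derivatives that define the HvP.

For convex outer objectives, the authors of [1] treat networks with time-varying constraints and compressed communication. Their single-loop algorithm, SDCO-PD, has dynamic network regret $\mathcal O(B_T+H_T+E_T)$, where
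$$B_T=T^{\max\{\theta,1-\theta\}}+T^\theta P_T,\qquad \theta\in(0,1),$$
and $P_T$ is the outer-level path variation. Their multi-loop algorithm, AMDCO-PD, removes $H_T+E_T$ by using order $\log T$ Hessian-vector products per round. They interpret the two results as a fundamental trade-off between computation and robustness, but prove no lower bound.

Earlier lower bounds do not establish this trade-off. The bound in [2] concerns the sum of squared outer and inner path lengths for strongly convex losses. The bounds in [6] concern local regret for linear-span algorithms with any number of inner steps. Neither involves $E_T$ or isolates the cost of a limited query budget. This leaves open how much of $H_T+E_T$ a single-loop method has to pay.

**TABLE I. Comparison with related online bilevel results**

| Reference | Regret notion | Queries per round | Bound |
|---|---|---|---|
| FSOBO [6] | Local, nonconvex | $\mathcal O(1)$ | $\mathcal O(1+V_T+H_{2,T}+E_{2,T})$ |
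| AMDCO-PD [1] | Dynamic, convex | $\Omega(\log T)$ | $\mathcal O(B_T)$ |
| SDCO-PD [1] | Dynamic, convex | $2$ | $\mathcal O(B_T+H_T+E_T)$ |
| Corollary 1 | Dynamic, convex | $1$ or $2$ | $\mathcal O(B_T+H_T+\sqrt{H_TE_T})$ |
| Corollary 2 | Dynamic, convex, minimax | Any fixed number | $\Theta(\sqrt{TP}+H+\sqrt{HE})$ |

*Notes:* $V_T$ is the variation of the outer function values. $H_{2,T}$ and $E_{2,T}$ are the analogues of $H_T$ and $E_T$ with squared increments.

We answer this question for dimension-free bounds. Our contributions are the following.

(i) We show in Theorem 1 that forming the hypergradient with the HvP estimate from *before* the current update gives the variation term $H_T+\sqrt{H_TE_T}$. Under smoothness of order $k$, the term is $H_T+H_T^{1-1/k}E_T^{1/k}$. For affine inner solution maps, $E_T$ disappears. This update order is already used by SOBA [7] in offline problems and by SOGD [5] in online problems. What is new is the proof that its HvP errors cancel over time, even when the HvP is never tracked accurately.

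(ii) We show in Theorem 2 that each term is necessary for every randomized algorithm with a fixed number of queries to the current functions. Memory, computation, and communication are unrestricted, and no linear-span condition is imposed. The hard instances have dimension polynomial in $T$ for deterministic algorithms and $\exp(\mathcal O(T\log T))$ for randomized ones. This identifies the dimension-free minimax regret jointly in $T,P,H,E$, for every $k\ge2$.

(iii) We show in Theorem 3 that SDCO-PD, with any fixed admissible HvP stepsize, has linear regret on a scalar instance with $P_T=H_T=0$. Thus the improvement in (i) cannot come from a better analysis of SDCO-PD.

TABLE I summarizes the comparison. Section II sets up the problem and the query model. Section III presents the algorithm, Section IV the lower bound, and Section V the example. Section VI concludes, and the Appendix contains the longer proofs.

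*Notations:* We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, and $[\cdot]_+$ is the componentwise positive part. We use $a\lesssim b$ for $a=\mathcal O(b)$. Hidden constants never depend on the horizon, the dimensions, or the variations.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The $N$ agents communicate over a directed graph with a nonnegative mixing matrix $W$. The entry $W_{ij}$ is positive exactly when $i=j$ or agent $i$ hears from agent $j$.

**Assumption 1.** The graph is strongly connected and $W$ is doubly stochastic.

The matrix $W^\top W$ is then irreducible, stochastic, and positive semidefinite. Hence $\rho_W=\|W-\mathbf 1\mathbf 1^\top/N\|<1$.

### B. Problem Formulation

We use the setting of [1]. The problem of round $t\in[T]$ is
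$$
\begin{aligned}
\min_{x\in\mathcal X}\quad&F_t(x)=\frac1N\sum_{i=1}^NF_{i,t}(x),\qquad F_{i,t}(x)=f_{i,t}(x,y^*_{i,t}(x)),\\
\text{s.t.}\quad&y^*_{i,t}(x)=\arg\min_{y\in\mathbb R^p}g_{i,t}(x,y),\qquad h_{i,t}(x)\le0,\quad i\in[N].
\end{aligned}\tag{1}
$$
The set $\mathcal X\subset\mathbb R^q$ is compact and convex, with diameter at most $D$. All functions are fixed in advance. Let $h_t$ stack the $h_{i,t}$, let $\mathcal X_t$ be the feasible set of (1), and let $x_t^*$ be an optimal solution. The decisions $x_{i,t}\in\mathcal X$ are evaluated by
$$
\text{Net-Reg}(T)=\frac1N\sum_{i,t}\big(F_t(x_{i,t})-F_t(x_t^*)\big),\qquad
\text{Net-CCV}(T)=\frac1N\sum_{i,t}\|[h_t(x_{i,t})]_+\|.
$$
The static regret $\text{Net-SReg}(T)$ replaces $x_t^*$ by the best fixed point of $\bigcap_t\mathcal X_t$. The variations are
$$
P_T=\sum_{t<T}\|x^*_{t+1}-x_t^*\|,\qquad H_T=\sum_{t<T}\eta_t,\qquad \eta_t=\sup_{i,x}\|y^*_{i,t+1}(x)-y^*_{i,t}(x)\|,
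$$
$$
E_T=\sum_{t<T}\Big(\sup_{i,x,y}\|\nabla^2_{yy}g_{i,t+1}-\nabla^2_{yy}g_{i,t}\|+\sup_{i,x,y}\|\nabla_yf_{i,t+1}-\nabla_yf_{i,t}\|\Big),
$$
where $x$ ranges over $\mathcal X$ and $y$ over $\mathbb R^p$. In [1], $H_T$ and $E_T$ are written $H_{1,T}$ and $E_{1,T}$. If the optimal solutions are not unique, $P_T$ refers to a shortest selection.

The following conditions are imposed for all $i$ and $t$.

**Assumption 2.** The gradients $\nabla_xf_{i,t}$ and $\nabla_yf_{i,t}$ are bounded by $C_f$ and are $L_f$-Lipschitz. The function $F_t$ is convex on $\mathcal X$.

**Assumption 3.** The function $g_{i,t}$ is $C^2$, with $\mu I\preceq\nabla^2_{yy}g_{i,t}\preceq LI$ for some $\mu>0$, and $\|\nabla^2_{xy}g_{i,t}\|\le C_g$. Both of these matrices are $L_g$-Lipschitz. Moreover, $\|y^*_{i,1}\|\le Y$ on $\mathcal X$.

**Assumption 4.** The components of $h_{i,t}$ are convex and differentiable, $\|\nabla h_{i,t}\|\le G_h$, and $\bigcap_t\mathcal X_t\neq\emptyset$.

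**Assumption 5.** The compressor satisfies $\mathbb E\|\mathcal C(x)-x\|^2\le C$ for every input $x$.

**Assumption 6.** For an integer $k\ge2$, the $(k-1)$-th derivative of $y^*_{i,t}$ exists and is $L_k$-Lipschitz on $\mathcal X$.

**Assumption 7** (Slater's condition, used only where stated). There are $\bar u\in\mathcal X$ and $\varsigma>0$ with $h_t(\bar u)\le-\varsigma\mathbf 1$ for all $t$.

By implicit differentiation, the Jacobian $J_{i,t}$ of $y^*_{i,t}$ satisfies
$$
J_{i,t}^\top\nabla^2_{yy}g_{i,t}=-\nabla^2_{xy}g_{i,t},\qquad \nabla F_{i,t}=\nabla_xf_{i,t}+J_{i,t}^\top\nabla_yf_{i,t},\tag{2}
$$
with derivatives evaluated at $(x,y^*_{i,t}(x))$. Under Assumptions 2 and 3, it follows that $\|J_{i,t}\|\le C_g/\mu$, and that $J_{i,t}$ and $\nabla F_{i,t}$ are uniformly bounded and Lipschitz. In particular, Assumption 6 with $k=2$ holds automatically. The case $k=2$ therefore requires nothing beyond the assumptions of [1].

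### C. Query Model

**Definition 1.** In a *$K$-query algorithm*, all agents first commit to their decisions for round $t$. Agent $i$ then learns $h_{i,t}$ and makes at most $K$ adaptive queries. A query consists of a point $\omega=(x,y)\in\mathcal X\times\mathbb R^p$ and a direction $r\in\mathbb R^{q+p}$. It returns
$$f_{i,t}(\omega),\quad\nabla f_{i,t}(\omega),\quad g_{i,t}(\omega),\quad\nabla g_{i,t}(\omega),\quad\nabla^2g_{i,t}(\omega)r.$$
Functions of earlier rounds cannot be queried. Randomization, memory, computation, and communication are unrestricted.

We call an algorithm single-loop if it is a $K$-query algorithm with $K$ independent of $T$. SDCO-PD has $K=2$.

## III. Lagged Distributed Compressed Online Primal–Dual Algorithm

### A. Algorithm Description

The lagged algorithm, LDCO-PD, keeps the communication step of [1] and the constraint treatment of [1], [8], with the Euclidean mirror map. We substitute the dual variable directly into the primal step.

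**Algorithm 1 (LDCO-PD).** Start from $\hat z_{i,0}=0$, $z_{i,1}\in\mathcal X$, and $y_{i,1}=v_{i,1}=0$. In round $t$, agent $i$ performs four steps.

1. Exchange compressed innovations and select the decision:
$$\hat z_{j,t}=\mathcal P_{\mathcal X}\Big(\hat z_{j,t-1}+s_t\,\mathcal C\big((z_{j,t}-\hat z_{j,t-1})/s_t\big)\Big),\qquad x_{i,t}=\sum_jW_{ij}\hat z_{j,t}.$$

2. Set $y_{i,t+1}=y_{i,t}-\beta\nabla_yg_{i,t}(x_{i,t},y_{i,t})$ and $\tilde y_{i,t}=y_{i,t+1}$.

3. With all derivatives evaluated at $(x_{i,t},\tilde y_{i,t})$, set
$$v_{i,t+1}=v_{i,t}-\lambda\big(\nabla^2_{yy}g_{i,t}\,v_{i,t}-\nabla_yf_{i,t}\big),\tag{3}$$
$$d_{i,t}=\nabla_xf_{i,t}-\nabla^2_{xy}g_{i,t}\,v_{i,t}.\tag{4}$$

4. Set $z_{i,t+1}=\mathcal P_{\mathcal X}\big(x_{i,t}-\alpha_td_{i,t}-\gamma_0\nabla h_{i,t}(x_{i,t})^\top[h_{i,t}(x_{i,t})]_+\big)$.

One may instead take $\tilde y_{i,t}=y_{i,t}$ throughout, which needs only one query per round. The analysis covers both choices.

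The Euclidean SDCO-PD algorithm is obtained by writing $v_{i,t+1}$ in place of $v_{i,t}$ in (4). It also projects $v_{i,t+1}$ onto a ball of radius at least $C_f/\mu$, but this projection is never active by Lemma 1.

To see why the older vector is preferable, suppose that $\tilde y_{i,t}=y^*_{i,t}(x_{i,t})$. Then (2)–(4) give
$$\nabla F_{i,t}(x_{i,t})-d_{i,t}=\lambda^{-1}J_{i,t}(x_{i,t})^\top(v_{i,t+1}-v_{i,t}).\tag{5}$$
The error is an increment of a bounded sequence, multiplied by a matrix that depends only on the inner solution map. If that map changes slowly, the errors nearly telescope, however fast the Hessians and gradients change. The tracker thus acts like the memory in error-feedback compression [9].

### B. Performance Analysis

**Theorem 1.** Suppose Assumptions 1–6 hold. Run Algorithm 1 with constants $\beta\in(0,2/(\mu+L)]$, $\lambda\in(0,1/L]$, and $\gamma_0\in(0,1/(2G_h^2)]$, a fixed summable sequence $s_t>0$, and non-increasing stepsizes $\alpha_t\in(0,1]$. Let $\Sigma_T=1+\sum_{t\le T}\alpha_t$. Then
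$$\mathbb E[\text{Net-Reg}(T)]=\mathcal O\Big(\Sigma_T+\frac{1+P_T}{\alpha_T}+H_T+H_T^{1-1/k}(L_kE_T)^{1/k}\Big),\tag{6}$$
$$\mathbb E[\text{Net-CCV}(T)]=\mathcal O\big(\sqrt{T\Sigma_T}\big).\tag{7}$$
The static regret satisfies (6) with $P_T$ omitted. If Assumption 7 also holds, then $\mathbb E[\text{Net-CCV}(T)]=\mathcal O(\Sigma_T)$. The constants depend only on those in the assumptions and on $k,N,W,\beta,\lambda,\gamma_0$, and $\sum_ts_t$.

*Proof.* See Appendix B. ∎

Taking $k=2$ and the schedules of [1] gives a direct comparison.

**Corollary 1.** Suppose Assumptions 1–5 hold. With $\alpha_t=t^{-\theta}$, $s_t=t^{-1-\theta}$, $\theta\in(0,1)$, and the other parameters as in Theorem 1,
$$\mathbb E[\text{Net-Reg}(T)]=\mathcal O\big(B_T+H_T+\sqrt{H_TE_T}\big),\qquad \mathbb E[\text{Net-CCV}(T)]=\mathcal O(T^{1-\theta/2}).$$
Under Assumption 7, the expected violation is $\mathcal O(T^{1-\theta})$.

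**Remark 1.** The algorithm does not use $H_T$, $E_T$, or $k$. Since $E_T\le(2C_f+L)T$, the variation terms in (6) are $o(T)$ whenever $H_T=o(T)$. If the inner solution maps are affine, as in the simulations of [1], then $L_2=0$ and $E_T$ drops out.

## IV. Lower Bound for Single-Loop Algorithms

Let $\mathcal F_k(T,P,H,E)$ be the class of instances, in all dimensions, with $P_T\le P$, $H_T\le H$, and $E_T\le E$ that satisfy Assumptions 2–4, 6, and 7 with $D=2$, $\mu=1/2$, $L=3/2$, and all other constants equal to $1$. An algorithm may know these parameters, the dimensions, and $\mathcal X$.

### A. Description of the Hard Instances

The instances hide the optimal decision $w$ behind a chain that is too long to traverse in one round. Such chains are standard in lower bounds [10]–[12]. To handle randomized algorithms, we add a small Gaussian matrix, following the planted model of [13].

All agents receive the same functions, and $h_{i,t}\equiv-1$. Let $R=2NK$. For integers $m\le T$ and $n$, put $\nu=1+m(R+1)$ and split $\mathbb R^{\nu n}$ into $\nu$ blocks of length $n$. The first block is $x$, the others form $y$, and $\mathcal X$ is the unit ball. Vectors are padded with zeros when needed.

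In each block we plant an independent uniform vector from $\{\pm n^{-1/2}\}^n$. The vector in the first block is $w$. The others are $a_{l,j}$, with $l\in[m]$ and $0\le j\le R$. These vectors are orthonormal. Define
$$S=\frac18\sum_{l=1}^m\sum_{j=1}^R\big(a_{l,j-1}a_{l,j}^\top+a_{l,j}a_{l,j-1}^\top\big),\qquad\|S\|\le\frac14,$$
$$\kappa=\langle a_{l,0},(I-S)^{-1}a_{l,R}\rangle,\qquad\kappa'=\langle a_{l,R},(I-S)^{-1}a_{l,R}\rangle.$$
These two numbers depend only on $R$. The Neumann series gives $8^{-R}\le\kappa\le1/3$ and $\kappa'\ge1$.

Let $G_1,\dots,G_m$ be independent matrices from the Gaussian orthogonal ensemble (GOE), independent of the planted vectors. Their entries have variance $1/(\nu n)$ off the diagonal and $2/(\nu n)$ on it. For $t\le m$, $\omega=(x,y)$, and a small $\sigma>0$, set
$$g_t(x,y)=\tfrac12\|y\|^2-\tfrac12\omega^\top(S+\sigma G_t)\omega-\xi\langle a_{t,0},y\rangle-\langle a_{t,R},y\rangle\,\varphi(\langle w,x\rangle).\tag{8}$$
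Later rounds repeat the functions of round $m$. We complete the construction in two ways.

*Instance I.* Take $m=\lceil H/2\rceil$, $\xi=1/4$, $\epsilon=-\kappa/(16\kappa')$, and $\varphi(s)=\epsilon s$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a small absolute constant $c_0>0$, let
$$f_t(x,y)=c_0\chi(\|y\|)\Gamma(y),\qquad\Gamma(y)=\frac12\sum_{l=1}^m\big[\langle a_{l,R},y\rangle-\kappa/8\big]_+^2.\tag{9}$$
The outer cost is fixed and the inner Hessian is almost fixed. However, the agents learn $a_{t,R}$, which would expose $w$, only after their queries to $g_t$ are exhausted.

*Instance II*, used when $E>H$. Take $m=\lceil E/2\rceil$, $\xi=0$, and $\ell=(H/E)^{1/k}$. Fix a smooth compactly supported $\phi$ with $\phi(s)=s$ on $[-1,1]$. Choose $c_1=c_1(k)>0$ so that $c_1|\phi^{(j)}|\le1/8$ for $0\le j\le k$. Let $\varphi(s)=c_1\ell^k\phi(s/\ell)$, $\epsilon=c_1\ell^{k-1}$, and
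$$f_t(x,y)=-\langle a_{t,0},y\rangle+\kappa_t\big(\varphi(\langle w,x\rangle)-\epsilon\langle w,x\rangle\big),\tag{10}$$
where $\kappa_t=\langle a_{t,0},(\nabla^2_{yy}g_t)^{-1}a_{t,R}\rangle$. The inner solution moves by only about $\ell^k$ per round, yet it conceals a slope of order $\ell^{k-1}$. The second term of (10) makes $F_t$ linear and vanishes when $|\langle w,x\rangle|\le\ell$. Concealing a direction in a flat region is familiar from approximately convex optimization [14].

### B. Performance Analysis

**Theorem 2.** For each integer $k\ge2$ there is $c(k)>0$ with the following property. Let $N,K,T\ge1$ and $P,H,E\in[1,T]$. For every $K$-query algorithm, some instance in $\mathcal F_k(T,P,H,E)$ satisfies
$$\mathbb E[\text{Net-Reg}(T)]\ge\tfrac16\sqrt{TP}+c(k)\,8^{-4NK}\big(H+H^{1-1/k}E^{1/k}\big).\tag{11}$$
The same statement with $P=1$ holds for the static regret. For fixed $k,N,K$, dimensions $\exp(\mathcal O(T\ln(2T)))$ suffice. For deterministic algorithms, $q=\mathcal O(T)$ and $p=\mathcal O(T^2)$ suffice.

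*Proof.* See Appendix C. ∎

Applying Theorem 1 to the one-query version of Algorithm 1 with $\alpha_t=\sqrt{P/T}$ gives the main result.

**Corollary 2.** Fix $k\ge2$, $K\ge1$, and a network satisfying Assumption 1. Uniformly over $T$ and $P,H,E\in[1,T]$,
$$\inf_{K\text{-query algorithms}}\ \sup_{\mathcal F_k(T,P,H,E)}\mathbb E[\text{Net-Reg}(T)]=\Theta\big(\sqrt{TP}+H+H^{1-1/k}E^{1/k}\big).$$
The upper bound is attained with any compressor satisfying Assumption 5.

**Remark 2.** The two variations play different roles. In the setting of Corollary 2, sublinear regret is attainable if and only if $P=o(T)$ and $H=o(T)$, whatever the value of $E$. For $k=2$ and bounded $P$, regret $\mathcal O(\sqrt T)$ is attainable if and only if $H=\mathcal O(\sqrt T)$ and $HE=\mathcal O(T)$. For instance, $H=T^{1/4}$ and $E=T^{3/4}$ give minimax regret $\Theta(\sqrt T)$, whereas the single-loop bound of [1] is $\mathcal O(T^{3/4})$.

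## V. Analytical Example

We now show that the term $E_T$ in [1] reflects the actual behavior of SDCO-PD. Let $p=q=1$, $\mathcal X=[-1,1]$, and $h_{i,t}\equiv-1$. Communication is exact, and all agents have the same initial point. Given the HvP stepsize $\lambda\in(0,1]$, every agent receives
$$g_t(x,y)=\frac{a_t}2(y-x)^2,\qquad f_t(x,y)=b_t(y-x)+\frac{\lambda x}{24},\tag{12}$$
where $(a_t,b_t)=(1,0)$ for odd $t$ and $(a_t,b_t)=(1/2,1/2)$ for even $t$. In every round, $y_t^*(x)=x$ and $F_t(x)=\lambda x/24$. Thus $x_t^*=-1$, $P_T=H_T=0$, and $E_T=T-1$.

**Theorem 3.** Run the Euclidean SDCO-PD algorithm on (12) with fixed $\lambda\in(0,1]$ and $\alpha_t=\alpha_0t^{-\theta}$, where $\alpha_0>0$ and $\theta\in(0,1)$. Its decisions converge to the maximizer $x=1$ of $F_t$, and $\text{Net-Reg}(T)/T\to\lambda/12$.

*Proof.* All agents have the same iterates. For odd $t$, (3) reads
$$v_{t+1}=(1-\lambda)v_t,\qquad v_{t+2}=(1-\lambda/2)v_{t+1}+\lambda/2.$$
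Hence $v_t\in[0,1]$, and $v_t\to1/(3-\lambda)$ along odd $t$. SDCO-PD uses the direction $d_t=\lambda/24-b_t+a_tv_{t+1}$, so $|d_t|\le2$. Along odd $t$,
$$d_t+d_{t+1}\to\frac\lambda{12}-\frac{\lambda}{2(3-\lambda)}\le-\frac\lambda{12}.$$
Since $\alpha_{t+1}/\alpha_t\to1$, all large odd $t$ satisfy $-\alpha_td_t-\alpha_{t+1}d_{t+1}\ge\lambda\alpha_t/24$.

For such $t$, if neither of the two steps is clipped at $+1$, then $x_{t+2}\ge x_t+\lambda\alpha_t/24$. Otherwise $x_{t+2}\ge1-2\alpha_t$. The second case occurs infinitely often because $\sum_t\alpha_t=\infty$, and the odd iterates increase between its occurrences. Therefore $x_t\to1$, and the regret per round tends to $\lambda/12$. ∎

On the same instance, LDCO-PD with $\theta=1/2$ has regret $\mathcal O(\sqrt T)$ by Corollary 1.

## VI. Conclusions

For a fixed network and a fixed number of queries to the current functions, the dimension-free minimax regret is $\Theta(\sqrt{TP}+H+H^{1-1/k}E^{1/k})$. Linear dependence on the inner-level variation is unavoidable, while additive dependence on the gradient variation can be removed by reordering two updates. We have not determined the rate in fixed dimension, the rate for randomized algorithms in polynomial dimension, or the sharp dependence on $N$ and $K$. We also make no optimality claim for the constraint violation.

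## Appendix

### A. Useful Lemmas

Lemmas 1–3 assume the conditions of Theorem 1. Lemmas 1 and 2 hold on every sample path and concern a single agent, whose index is omitted from its iterates and local functions. Write
$$X_i=\sum_{t<T}\|x_{i,t+1}-x_{i,t}\|,\qquad e_t=\|y_t-y_t^*(x_t)\|.$$

**Lemma 1.** We have $\|v_t\|\le C_f/\mu$, $\|\tilde y_t-y_t^*(x_t)\|\le e_t$, and
$$\sum_{t\le T}e_t\lesssim1+H_T+X_i,\qquad\sum_{t\le T}\|v_{t+1}-v_t\|\lesssim1+H_T+E_T+X_i.$$

*Proof.* Let $A_t$ and $b_t$ denote $\nabla^2_{yy}g_t$ and $\nabla_yf_t$ at $(x_t,\tilde y_t)$. By (3), $\|v_{t+1}\|\le(1-\lambda\mu)\|v_t\|+\lambda C_f$. The first claim follows by induction.

The inner gradient step contracts the distance to $y_t^*(x_t)$ by the factor $1-\beta\mu$. This gives the second claim and
$$e_{t+1}\le(1-\beta\mu)e_t+\eta_t+(C_g/\mu)\|x_{t+1}-x_t\|.$$
Summing, with $e_1\le Y$, gives the bound on $\sum_te_t$.

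Finally, subtracting consecutive instances of (3) yields
$$v_{t+2}-v_{t+1}=(I-\lambda A_{t+1})(v_{t+1}-v_t)-\lambda(A_{t+1}-A_t)v_t+\lambda(b_{t+1}-b_t).$$
Since $\|\tilde y_{t+1}-\tilde y_t\|\le\beta L(e_t+e_{t+1})$, the Lipschitz assumptions give
$$\sum_{t<T}\big(\|A_{t+1}-A_t\|+\|b_{t+1}-b_t\|\big)\lesssim E_T+X_i+\sum_{t\le T}e_t.$$
The last claim follows by summation, using $\|I-\lambda A_{t+1}\|\le1-\lambda\mu$. ∎

The next lemma is the main step of the upper bound. It replaces the Jacobian in (5) by a finite difference and optimizes the scale, as in proofs of the Landau–Kolmogorov inequality.

**Lemma 2.** Let $u_1,\dots,u_T\in\mathcal X$ have path length $P(u)$, and put $\Psi_T=H_T+H_T^{1-1/k}(L_kE_T)^{1/k}$. Then
$$\sum_{t\le T}\langle\nabla F_{i,t}(x_t)-d_t,x_t-u_t\rangle\lesssim1+X_i+P(u)+\Psi_T.$$

*Proof.* Moving the evaluation point in (3) and (4) from $\tilde y_t$ to $y_t^*(x_t)$ changes each expression by $\mathcal O(e_t)$, because $v_t$ is bounded. So (5) holds up to an error $\mathcal O(e_t)$. By Lemma 1, it suffices to bound the absolute value of
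$$\mathcal S=\sum_{t\le T}\langle v_{t+1}-v_t,\,J_t(x_t)(u_t-x_t)\rangle.$$

Let $\tau_j=j/(k-1)$ for $0\le j<k$. Lagrange interpolation gives weights $\pi_j$, depending only on $k$, such that $\sum_j\pi_j\psi(\tau_j)=\psi'(0)$ for every polynomial $\psi$ of degree less than $k$. For $\ell\in(0,1]$ and $x,u\in\mathcal X$, define
$$Z_t(x,u)=\frac1\ell\sum_j\pi_j\,y_t^*\big(x+\ell\tau_j(u-x)\big).$$
All evaluation points lie in $\mathcal X$. Taylor's theorem with Assumption 6 and the definition of $\eta_t$ give, respectively,
$$\|Z_t(x,u)-J_t(x)(u-x)\|\lesssim L_k\ell^{k-1},\qquad\|Z_{t+1}(x,u)-Z_t(x,u)\|\lesssim\eta_t/\ell.\tag{13}$$
Since $\sum_j\pi_j=0$, we also have
$$Z_t(x,u)=\sum_j\pi_j\int_0^{\tau_j}J_t\big(x+\ell s(u-x)\big)(u-x)\,ds.$$
Thus $Z_t$ is bounded and Lipschitz in $(x,u)$, uniformly in $\ell$.

Put $\zeta_t=Z_t(x_t,u_t)$. Summation by parts, with $v_1=0$, gives
$$\Big|\sum_{t\le T}\langle v_{t+1}-v_t,\zeta_t\rangle\Big|=\Big|\langle v_{T+1},\zeta_T\rangle-\sum_{t=2}^T\langle v_t,\zeta_t-\zeta_{t-1}\rangle\Big|\lesssim1+X_i+P(u)+\frac{H_T}\ell.$$
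By (13) and Lemma 1, this sum differs from $\mathcal S$ by $\mathcal O\big(L_k\ell^{k-1}(1+H_T+E_T+X_i)\big)$. Therefore
$$|\mathcal S|\lesssim1+X_i+P(u)+H_T/\ell+L_kE_T\ell^{k-1}.$$
Take $\ell=1$ if $L_kE_T\le H_T$. Otherwise take $\ell=(H_T/(L_kE_T))^{1/k}$, or let $\ell\to0$ if $H_T=0$. ∎

The outer-level estimates follow the approach of [1], [8]. Let $\bar x_t$ be the average decision, and set
$$c_{i,t}=\|[h_{i,t}(x_{i,t})]_+\|,\qquad\varepsilon_{i,t}=\|\hat z_{i,t+1}-z_{i,t+1}\|,$$
$$\Phi_t(u)=\sum_i\|x_{i,t}-u\|^2,\qquad\Delta_t=\Phi_t(\bar x_t)^{1/2}.$$
Lemma 1 gives $\|d_{i,t}\|\le C_d:=C_f+C_gC_f/\mu$. Assumption 5 and the non-expansiveness of the projection give $\mathbb E\varepsilon_{i,t}\le\sqrt Cs_{t+1}$, so $\mathbb E\sum_{i,t}\varepsilon_{i,t}\lesssim1$.

**Lemma 3.** If $u\in\mathcal X$ and $h_t(u)\le-\varsigma'\mathbf 1$ with $\varsigma'\ge0$, then
$$
\begin{aligned}
&\sum_i\big(2\alpha_t\langle d_{i,t},x_{i,t}-u\rangle+\gamma_0c_{i,t}^2+2\gamma_0\varsigma'c_{i,t}\big)\\
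&\qquad\le\Phi_t(u)-\Phi_{t+1}(u)+2NC_d^2\alpha_t^2+2D\sum_i\varepsilon_{i,t}.
\end{aligned}\tag{14}
$$
Moreover,
$$\mathbb E\Big[\sum_{t\le T}\Delta_t+\sum_iX_i\Big]\lesssim\Sigma_T+\mathbb E\sum_{i,t}c_{i,t}.\tag{15}$$

*Proof.* Convexity of the constraints gives
$$[h_{i,t}(x_{i,t})]_+^\top\nabla h_{i,t}(x_{i,t})(x_{i,t}-u)\ge c_{i,t}^2+\varsigma'c_{i,t}.$$
Expanding the square in Step 4 therefore yields
$$
\begin{aligned}
\|z_{i,t+1}-u\|^2\le{}&\|x_{i,t}-u\|^2-2\alpha_t\langle d_{i,t},x_{i,t}-u\rangle-2\gamma_0(c_{i,t}^2+\varsigma'c_{i,t})\\
&+2C_d^2\alpha_t^2+2\gamma_0^2G_h^2c_{i,t}^2.
\end{aligned}
$$
By double stochasticity,
$$\Phi_{t+1}(u)\le\sum_i\|\hat z_{i,t+1}-u\|^2\le\sum_i\big(\|z_{i,t+1}-u\|^2+2D\varepsilon_{i,t}\big).$$
Since $2\gamma_0G_h^2\le1$, these inequalities prove (14).

Let $\delta_t=\sum_i\|\hat z_{i,t+1}-x_{i,t}\|$. Then $\delta_t\le\sum_i(C_d\alpha_t+\gamma_0G_hc_{i,t}+\varepsilon_{i,t})$. The mixing step gives
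$$\Delta_{t+1}\le\rho_W(\Delta_t+\delta_t),\qquad\|x_{i,t+1}-x_{i,t}\|\le2\Delta_t+\delta_t.$$
Summing, with $\Delta_1\le\sqrt ND$, proves (15). ∎

The last lemma concerns the construction of Section IV-A. For a fixed $|\epsilon|\le1/8$, let
$$S_t=S+\epsilon(a_{t,R}w^\top+wa_{t,R}^\top),\qquad M_t=S_t+\sigma G_t.$$
Consider the following *product game*. In round $t\in[m]$, a player is first told $a_{t,0}$. Then, for $j=1,\dots,R$, the player submits a vector $r_j$ and is told $a_{t,j}$ and $M_tr_j$. The proof below uses the Gaussian conditioning of [13] and a mutual-information recursion in the style of [15].

**Lemma 4.** At any fixed stage of the game, let $\Pi$ project onto the span of the planted vectors not yet disclosed. Every vector $z$ with $\|z\|\le1$ that the player computes at this stage satisfies
$$\mathbb E\|\Pi z\|^2\le4\Lambda/n,\qquad\Lambda=(1+2\nu/\sigma^2)^{mR}.$$

*Proof.* Condition on the player's random seed. Let $U$ be the list of undisclosed planted vectors, $\mathcal T$ the transcript, and $\mathcal I=I(U;\mathcal T)$ their mutual information.

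(i) *Information bounds the overlap.* For a planted vector $b$ and a fixed unit vector $e$, the variable $\sqrt n\langle b,e\rangle$ is $1$-subgaussian. Hence $\mathbb E\exp(n\langle b,e\rangle^2/4)\le\sqrt2$.

For fixed $z$, the quantity $\|\Pi z\|^2$ is a weighted sum of terms $\langle b,e\rangle^2$. The weights are squared norms of blocks of $z$, so their sum is at most one. Convexity then gives $\mathbb E\exp(n\|\Pi z\|^2/4)\le\sqrt2$.

We apply the Donsker–Varadhan inequality $\mathbb E_{\mathsf P}\psi\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln\mathbb E_{\mathsf Q}e^\psi$, with $\mathsf P$ the joint law of $(U,\mathcal T)$ and $\mathsf Q$ the product of its marginals. For $z=z(\mathcal T)$, it gives
$$\mathbb E\|\Pi z\|^2\le4(\mathcal I+1)/n.\tag{16}$$

(ii) *Disclosure does not increase $\mathcal I$.* Suppose $U=(U',a)$ and $a$ is disclosed. By independence,
$$I(U';\mathcal T,a)=I(U';\mathcal T\mid a)\le I(U;\mathcal T).$$

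(iii) *One product increases $\mathcal I+1$ by a bounded factor.* By Gram–Schmidt, we may assume that the vectors submitted within a round are orthonormal. A redundant vector can be replaced by a new one without loss of information. Consider the product with $r=r_j$. Let $U,\mathcal T,\Pi$ refer to the stage just before it, and let $Q$ project onto the orthogonal complement of $r_1,\dots,r_{j-1}$. Write
$$M_tr=(I-Q)M_tr+QS_t(I-\Pi)r+QS_t\Pi r+\sigma QG_tr.\tag{17}$$

The first term is determined by earlier answers, since $M_t$ is symmetric. The second equals $Q\sum_b\langle b,r\rangle S_tb$, where $b$ runs over the disclosed vectors. Each such $S_tb$ is a known combination of disclosed vectors and $a_{t,j}$. Both terms are therefore functions of $(\mathcal T,a_{t,j})$.

Given $(U,\mathcal T)$, the compression of $G_t$ to the range of $Q$ still has its original GOE law. This follows by induction on $j$: rotate the latest submitted vector to a coordinate vector and use the independence of the entries. Thus the last term of (17) is conditionally $\mathcal N\big(0,\sigma^2(Q+rr^\top)/(\nu n)\big)$.

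Compare the conditional law of (17) with the law obtained by deleting the third term. The latter depends only on $(\mathcal T,a_{t,j})$. Since $\|S_t\|\le1$, the divergence between these two Gaussian laws is at most $\nu n\|\Pi r\|^2/(2\sigma^2)$. With $U=(U',a_{t,j})$, inequality (16) now gives
$$I(U';M_tr\mid\mathcal T,a_{t,j})\le\frac{\nu n}{2\sigma^2}\mathbb E\|\Pi r\|^2\le\frac{2\nu}{\sigma^2}(\mathcal I+1).$$

By (ii) and the chain rule, each product multiplies $\mathcal I+1$ by at most $1+2\nu/\sigma^2$. Initially $\mathcal I=0$, and there are $mR$ products. Hence $\mathcal I+1\le\Lambda$ throughout, and (16) completes the proof. ∎

### B. Proof of Theorem 1

(i) Fix any sequence $u_t\in\mathcal X_t$. Apply the convexity of $F_t$ at $\bar x_t$, and use that the local hypergradients are bounded and Lipschitz. This gives
$$\frac1N\sum_i\big(F_t(x_{i,t})-F_t(u_t)\big)\le\frac1N\sum_i\langle\nabla F_{i,t}(x_{i,t}),x_{i,t}-u_t\rangle+\mathcal O(\Delta_t).$$
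By Lemma 2 and (15), there is a constant $C_1$ such that the expected regret against $\{u_t\}$ is at most
$$\frac1N\mathbb E\sum_{i,t}\langle d_{i,t},x_{i,t}-u_t\rangle+C_1\Big(\Sigma_T+P(u)+\Psi_T+\mathbb E\sum_{i,t}c_{i,t}\Big).\tag{18}$$

On $\mathcal X$, the function $\Phi_t$ takes values in $[0,ND^2]$ and is $2ND$-Lipschitz. Since $\alpha_t$ is non-increasing,
$$\sum_{t\le T}\frac{\Phi_t(u_t)-\Phi_{t+1}(u_t)}{\alpha_t}\le\frac{ND^2+2ND\,P(u)}{\alpha_T}.$$
Take $u=u_t$ and $\varsigma'=0$ in (14), divide by $2N\alpha_t$, and sum. The first term of (18) is then at most
$$\mathcal O\Big(\Sigma_T+\frac{1+P(u)}{\alpha_T}\Big)-\mathbb E\sum_{i,t}\frac{\gamma_0c_{i,t}^2}{2N\alpha_t}.$$
The negative term absorbs the last term of (18), because
$$C_1c_{i,t}-\frac{\gamma_0c_{i,t}^2}{2N\alpha_t}\le\frac{NC_1^2\alpha_t}{2\gamma_0}.$$
Choosing $u_t=x_t^*$ proves (6). A constant sequence gives the static bound.

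(ii) We have $\|[h_t(x_{i,t})]_+\|\le\sum_j(c_{j,t}+2G_h\Delta_t)$. Hence (15) gives
$$\mathbb E[\text{Net-CCV}(T)]\lesssim\Sigma_T+\mathbb E\sum_{i,t}c_{i,t}.\tag{19}$$
Sum (14) with a fixed $u\in\bigcap_t\mathcal X_t$, and use $|\langle d_{i,t},x_{i,t}-u\rangle|\le C_dD$. This yields
$$\mathbb E\sum_{i,t}\big(c_{i,t}^2+\varsigma'c_{i,t}\big)\lesssim\Sigma_T.\tag{20}$$
With $\varsigma'=0$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_{i,t}c_{i,t}\lesssim\sqrt{T\Sigma_T}$. Since $\Sigma_T\le2T$, (7) follows.

(iii) Under Assumption 7, take $u=\bar u$ and $\varsigma'=\varsigma$ in (20) and substitute into (19). ∎

### C. Proof of Theorem 2

We bound the three terms of (11) separately and then use that a maximum is at least an average. If $E\le H$, the third term is dominated by the second.

(i) *The term $\sqrt{TP}$.* We use the usual epoch argument [16] on a cube, so that the comparators are per-round minimizers. Let $b=\lceil P/2\rceil$, $q=\lfloor T/b\rfloor$, $\mathcal X=[-q^{-1/2},q^{-1/2}]^q$, and $g_t=y^2/2$. Use $b$ epochs of $q$ rounds. In the $j$-th round of an epoch, $f_t$ is the $j$-th coordinate of $x$ times an independent random sign. Any remaining rounds have $f_t=0$.

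A single vertex minimizes all losses of an epoch, so $P_T\le2(b-1)\le P$. Also $H_T=E_T=0$. Every algorithm has expected loss zero, so its expected regret is $b\sqrt q\ge\sqrt{TP}/2$. For $P=1$ there is one epoch, and the static and dynamic regrets coincide.

(ii) *Common properties of Instances I and II.* Let $\mathcal E$ be the event that $\|G_t\|\le3$ for all $t\le m$. The GOE tail bound $\Pr(\|G_t\|>3)\le2e^{-\nu n/4}$ [17] shows that $\Pr(\mathcal E)\to1$ as $n\to\infty$. In (ii)–(iv) we work on $\mathcal E$.

Take $\sigma=\sigma_0T^{-2}$, where $\sigma_0\le1/48$ is sufficiently small in terms of $k,N,K$. Thus $\sigma$ does not depend on $n$. Below, $\mathcal O(\sigma)$ has an absolute constant and is uniform over $x\in\mathcal X$.

The inner Hessian $A_t=I-S-\sigma G_t^{yy}$ has spectrum in $[1/2,3/2]$, and $\|A_t^{-1}-(I-S)^{-1}\|\le8\sigma$. From (8),
$$y_t^*(x)=A_t^{-1}\big(\xi a_{t,0}+\varphi(\langle w,x\rangle)a_{t,R}+\sigma G_t^{yx}x\big).\tag{21}$$
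In both instances, $|\varphi|\le1/8$ on $[-1,1]$, and $|\varphi^{(j)}|\le1/8$ for $1\le j\le k$. Therefore $\|y_t^*\|<1$ on $\mathcal X$, and Assumptions 3 and 6 hold with the required constants. Assumptions 4 and 7 hold because $h_{i,t}\equiv-1$.

For each instance we will check the remaining conditions and find $\Delta>0$ such that
$$x\in\mathcal X,\quad\langle w,x\rangle\le1/2\quad\Longrightarrow\quad F_t(x)-F_t(w)\ge\Delta.\tag{22}$$

(iii) *Instance I.* By orthonormality, $\nabla\Gamma$ is $1$-Lipschitz. Both $\Gamma$ and $\nabla\Gamma$ vanish at $0$. Hence an absolute choice of $c_0$ makes the gradient of (9) bounded by $1$ and $1$-Lipschitz. Moreover, $H_T\le2(m-1)\le H$ and $E_T\le6\sigma m\le1$.

By (21), $\langle a_{l,R},y_t^*(x)\rangle=\mathcal O(\sigma)<\kappa/8$ for $l\ne t$. For $l=t$, the affine function
$$\psi_t(x):=\langle a_{t,R},y_t^*(x)\rangle-\frac\kappa8=\frac\kappa{16}\big(2-\langle w,x\rangle\big)+\mathcal O(\sigma)$$
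is positive on $\mathcal X$. Thus $F_t=c_0\psi_t^2/2$ is convex. Its minimizer is $-\nabla\psi_t/\|\nabla\psi_t\|=w+\mathcal O(\sigma/\kappa)$, so $P_T\le1$.

Since $(3/2)^2-1>1$, property (22) holds with $\Delta=c_0\kappa^2/512$. This gives
$$m\Delta\ge c_0\kappa^2H/1024.\tag{23}$$

(iv) *Instance II.* We have $|\kappa_t|\le2$, so the gradients of (10) satisfy Assumption 2 with constants $1$. By (21), $\|y_t^*\|\le\ell^k/4+6\sigma$. Consequently,
$$H_T\le(m-1)(\ell^k/2+12\sigma)\le H/4+12\sigma T\le H,\qquad E_T\le(m-1)(\sqrt2+6\sigma)\le E.$$
Substituting (21) into (10) cancels $\varphi$:
$$F_t(x)=-\kappa_t\epsilon\langle w,x\rangle-\sigma\langle a_{t,0},A_t^{-1}G_t^{yx}x\rangle=-\kappa\epsilon\langle w,x\rangle+\mathcal O(\sigma).$$
This function is linear, and its minimizer is $w+\mathcal O(\sigma/(\kappa\epsilon))$. Since $\epsilon\ge c_1/T$, the choice of $\sigma$ gives $P_T\le1$. It also gives (22) with $\Delta=\kappa\epsilon/4$. Hence
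$$m\Delta\ge c_1\kappa E\ell^{k-1}/8=c_1\kappa H^{1-1/k}E^{1/k}/8.\tag{24}$$

(v) *The algorithm does not find $w$.* A player of the product game can simulate the entire network during rounds $t\le m$. We pad each round to exactly $NK$ queries. The player answers a query $(\omega,r)$ as if the inner function were
$$\hat g_t(\omega)=\tfrac12\|y\|^2-\tfrac12\omega^\top M_t\omega-\xi\langle a_{t,0},y\rangle.$$
This requires only the two products $M_t\omega$ and $M_tr$, so $R=2NK$ products per round suffice. For the outer function, the player uses (9) with the sum restricted to $l<t$ in Instance I, and $-\langle a_{t,0},y\rangle$ in Instance II. Both involve only disclosed vectors.

Call a query *safe* in the following cases.

- In Instance I, either $\|y\|>2$, or $|\langle a_{l,R},y\rangle|<\kappa/8$ for all $l\ge t$.
- In Instance II, $|\langle w,x\rangle|<\ell$.

Near a safe query point, the simulated functions coincide with the true ones. If all simulated queries are safe, the simulated and true runs therefore coincide, by induction on the queries.

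Whenever a query of round $t$ is chosen, $w$ and all $a_{l,R}$ with $l\ge t$ are undisclosed. Apply Lemma 4 to $x$ and to $\frac12y\,\mathbf 1\{\|y\|\le2\}$. By Markov's inequality, a simulated query is unsafe with probability at most $1024\Lambda/(n\kappa^2)$ in Instance I, and at most $4\Lambda/(n\ell^2)$ in Instance II. Likewise, a simulated decision has $\langle w,x_{i,t}\rangle>1/2$ with probability at most $16\Lambda/n$.

The number $\Lambda=\exp(\mathcal O(T\ln(2T)))$ does not depend on $n$. By a union bound, some $n=\exp(\mathcal O(T\ln(2T)))$ makes the following hold together with probability at least $1/2$: the event $\mathcal E$ occurs, every query is safe, and $\langle w,x_{i,t}\rangle\le1/2$ for all $i$ and $t\le m$.

Every round contributes nonnegative dynamic regret, since $\mathcal X_t=\mathcal X$. Thus (22) gives
$$\mathbb E[\text{Net-Reg}(T)\mid\mathcal E]\ge m\Delta/2.$$
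The instance is independent of the algorithm's random seed, so some fixed instance in $\mathcal E$ attains this bound. Combining (i), (23), (24), and $\kappa\ge8^{-2NK}$ proves (11).

In both instances, $F_t(w)-\min_{\mathcal X}F_t=\mathcal O(\sigma)$. Hence $\text{Net-SReg}(T)\ge\text{Net-Reg}(T)-\mathcal O(\sigma T)$, which proves the static statement after reducing $c(k)$.

(vi) *Deterministic algorithms.* Set $\sigma=0$ and $n=m(R+N)+1$. Steps (ii)–(iv) use only the orthonormality of the planted vectors, so we may choose these vectors during the game.

When $a_{t,j}$ is to be disclosed, choose a unit vector in its block orthogonal to all vectors submitted so far, including the current one. After round $m$, choose a unit vector $w$ orthogonal to all submitted vectors and all decisions of the first $m$ rounds. Each choice is subject to fewer than $n$ linear conditions.

Every submitted vector $r$ then satisfies $\Pi r=0$. Thus $M_tr=S_t(I-\Pi)r$, which can be computed from the vectors already chosen. All queries are safe, and $\langle w,x_{i,t}\rangle=0$ for $t\le m$. On the resulting fixed instance, the algorithm repeats this run and has static and dynamic regret at least $m\Delta$. The dimensions are $q=n=\mathcal O(T)$ and $p=(\nu-1)n=\mathcal O(T^2)$. ∎
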